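\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{theor}{Theorem}
\newtheorem{remar}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\eop}{\hfill$\blacksquare$\medskip}

\title{Fairness, Convergence and Chaos for Window Based\\
Congestion Control with a Drop Tail Buffer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the deterministic hybrid model of synchronized connections
that run the same window based protocol, have the same propagation delay
and share one Drop Tail router. For AIMD this model is known to converge
to a cycle. We ask which property of the protocol is responsible, and we
trace the convergence to fairness. First, we prove that if neither the
increase nor the decrease widens the gap between two windows, measured in
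some concave scale, then any number of connections converge to a cycle
with one jump moment. Then, we prove converse results for a single
connection. In particular, let the decrease be multiplicative and let
$f(w)$ be the increase profile. If $f(w)/w$ fails to be nonincreasing, the
return map is uniformly expanding for an open set of decrease factors,
gains and links. For $f(w)=w^\alpha$ with $\alpha>1$, this happens on some
links for every decrease factor and every gain. For each fixed decrease
factor we find the exact amount of unfairness above which chaos becomes
possible; for window halving it is a rise of $f(w)/w$ by about $23\%$.
Finally, we obtain a sharp lower bound on the goodput, as a function of
the buffer size, for multiplicative decrease with nonincreasing $f(w)/w$.

\medskip\noindent
{\bf Key-words:} TCP/IP modeling, hybrid model, fairness, limit cycles,
chaos, router buffer sizing.
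\end{abstract}

\section{Introduction}

A TCP source probes the network by enlarging its congestion window, and it
cuts the window when a router drops its packets. In the classical AIMD
(Additive Increase Multiplicative Decrease) scheme the window grows by a
constant per round trip. Versions of TCP designed for fast links replace
this constant by a function $f(w)$ of the window, and some of them also
replace the multiplicative cut by a nonlinear function $G(w)$. The
traditional requirement on $f$ and $G$ is fairness: competing windows
should not drift apart. It was analyzed by Chiu and Jain \cite{CJ} for
linear rules, and in \cite{BB,SL} for nonlinear ones. A network operator
has another requirement. The queue at the bottleneck should settle into a
regular pattern, since this pattern is what the buffer is dimensioned for.
The two requirements look unrelated. The first concerns differences of
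windows. The second concerns their sum, and it makes sense even for one
connection.

Our results fall into two parts. In the first part
(Sections~\ref{sec:model}--\ref{sec:exact}) we show that the first
requirement implies the second. We use the hybrid model of Hespanha et al.\
\cite{HBOL}, in the form given by Avrachenkov, Ayesta and Piunovskiy
\cite{AAP}. A loss is noticed one round trip late, and the window is then
cut as many times as it takes to stop the overflow. The model is stated in
\cite{AAP} for arbitrary $f$ and $G$, but it is solved only for AIMD:
every trajectory converges to one of at most two cycles, each with a
single jump moment. Multiplicative increase (MIMD) was studied separately
in \cite{ZPAA}. In both cases the equations have explicit solutions and
the total window obeys a closed equation. We prove convergence for all
fair protocols, where neither property is available. For nondecreasing $f$
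under which windows remain finite, we obtain a necessary and sufficient
condition for convergence to a cycle with one jump moment at all gains and
on all links. We note that \cite{KSWA,RS} give conditions for the global
stability of synchronized nonlinear protocols in event based models. Those
works concern the division of the capacity among the connections. They do
not include the variable overshoot and the multiple jumps which drive the
dynamics here.

In the second part (Sections~\ref{sec:chaos}--\ref{sec:buffer}) the
decrease is multiplicative, and the Chiu--Jain condition says that
$f(w)/w$ is nonincreasing. We show that every violation of this condition
makes a single connection chaotic for a suitable decrease factor, gain and
link. For a prescribed decrease factor we compute the threshold which the
violation must exceed for chaos to be possible. Chaos in TCP has been
reported before, in simulations of competing connections \cite{VB} and in
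models of the RED queue management scheme \cite{RAL}. Our mechanism needs
neither competition nor active queue management. To our knowledge, its
relation to fairness has not been considered. We end with a buffer sizing
rule that is valid for all profiles satisfying the Chiu--Jain condition.

The proofs are collected in the Appendix.

\section{Mathematical model}
\label{sec:model}

A {\em protocol} is a pair of locally Lipschitz functions $f,G$ on
$(0,\infty)$ such that $f>0$, $G$ is strictly increasing and $0<G(w)<w$.
Let $n$ connections use this protocol with a {\em gain} $m>0$. They have
the same two way propagation delay $T>0$ and share a router of capacity
$\mu$ with a buffer of size $B>0$. Denote their windows by $w_i$, the total
window by $w=\sum_i w_i$ and the amount of queued data by $x$. The round
trip time is $T+x/\mu$ and the sending rate is $w/(T+x/\mu)$. Put
$$
q=\mu T,\qquad A=q+B,\qquad u=q+x\in[q,A].
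$$
We call the pair $(q,B)$ a {\em link}. As in \cite{AAP}, time is counted
in round trips, $ds=dt/(T+x/\mu)$. Between the jumps,
\begin{equation}\label{dyn}
\frac{dw_i}{ds}=mf(w_i),\qquad
\frac{du}{ds}=\begin{cases}
0,&\text{if } u=q,\ w<q,\ \text{ or } u=A,\ w>A;\\
w-u,&\text{otherwise.}\end{cases}
\end{equation}
A trajectory starts just after a jump, with $u=A$ and $w<A$. Let $s^*$ be
the next moment when the buffer becomes full. At the {\em jump moment}
$s^*+1$ every window is reduced:
\begin{equation}\label{jump}
w_i\ \mapsto\ G^k(w_i),\qquad
k=\min\Big\{j\ge1:\ \sum_i G^j(w_i)<A\Big\}.
\end{equation}
Here $G^k$ is the $k$-th iterate, and $k$ is called the {\em order} of the
jump. If $f$ grows very fast, a window may become infinite before it is
reduced. This does not happen for any of the parameters used in our
theorems.

\begin{defin}
Let ${\bf w}^j$ be the vector of windows just after the $j$-th jump
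moment. A trajectory is a {\em cycle with $p$ jump moments} if
$({\bf w}^j)$ has least period $p$. The cycle is {\em simple} if $p=1$. A
trajectory {\em converges} to a cycle with $p$ jump moments if
$({\bf w}^j)$ approaches a sequence of least period $p$ and the orders are
eventually $p$-periodic.
\end{defin}

We allow the boundary case in which a limiting total window after a jump
equals $A$. The buffer then stays full until the next jump, and we call
the limit {\em degenerate}.

\section{Convergence of fair protocols}
\label{sec:conv}

A {\em scale} is a concave $C^1$ function $\Theta$ on $(0,\infty)$ with
$\Theta'>0$ and $\Theta(\infty)=\infty$. The {\em gap} between two
connections is $|\Theta(w_i)-\Theta(w_j)|$.

\begin{defin}\label{def:fair}
A protocol is {\em fair} if, for some scale $\Theta$,
\begin{equation}\label{fair}
f(w)\Theta'(w)\ \text{ is nonincreasing},\qquad
\Theta(w)-\Theta(G(w))\ \text{ is nondecreasing}.
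\end{equation}
It is {\em strictly fair} if one of these functions is strictly monotone.
\end{defin}

The first condition says that gaps do not grow between the jumps, and the
second that they do not grow at a jump. For $\Theta=\ln$ this is the
Chiu--Jain requirement that the ratio of two windows never moves away from
one.

\begin{theor}\label{th:conv}
Let the protocol be fair, and let $n$, $m$ and the link be arbitrary.
\begin{itemize}
\item[(a)] Every trajectory converges to a simple cycle, along which the
gaps are constant. For $n=1$ the limit is not degenerate.
\item[(b)] If $n=1$ or the protocol is strictly fair, then all windows are
equal in the limit and there are at most two limit cycles. If there are
two, their orders are consecutive.
\end{itemize}
\end{theor}

\begin{example}\label{ex:power}
Let $G(w)=\beta w$ and $\Theta=\ln$. Then $(\ref{fair})$ holds iff $f(w)/w$
is nonincreasing. This includes every concave $f$ and every power
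$w^\alpha$ with $\alpha\le1$. In particular, it includes the G-AIMD family
of \cite{APZ}, which runs from AIMD $(\alpha=0)$ through a model of
Compound TCP $(\alpha=3/4)$ to MIMD $(\alpha=1)$.
\end{example}

The idea of the proof is that two trajectories of one connection behave
like two competing connections. The only new operation between them is
performed by the queue, which turns a deficit of the window below $A$ into
an overshoot above $A$. Under (\ref{fair}) this operation is a contraction
in the scale $\Theta$.

\section{Conditions for convergence to simple cycles}
\label{sec:exact}

Protocols for fast links normally have a nondecreasing $f$. For them the
condition of Theorem~\ref{th:conv} is exact, and there is no need to
search for a scale. Define the {\em recovery time}
$$
D(w)=\int_{G(w)}^{w}\frac{dv}{f(v)}.
$$
At unit gain, this is the number of round trips needed to undo one
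reduction.

\begin{theor}\label{th:exact}
Let $f$ be nondecreasing and $\int_1^\infty dw/f(w)=\infty$. The following
are equivalent:
\begin{itemize}
\item[(a)] the recovery time $D$ is nondecreasing;
\item[(b)] the protocol is fair;
\item[(c)] for all $n$, all gains and all links, every trajectory
converges to a simple cycle.
\end{itemize}
If they fail, then for some gain and some link a single connection has an
attracting cycle with two jump moments, both of order one.
\end{theor}

For instance, for window halving the condition is $f(2w)\le 2f(w)$.

\begin{example}\label{ex:hs}
Consider HighSpeed TCP \cite{F}, given by its formulae rather than by
their tabulated version:
$$
G(w)=(1-b(w))w,\qquad f(w)=\max\{w,38\}^{0.8}\frac{b(w)}{2-b(w)}.
$$
Here $b(w)=\frac12-\kappa\ln(w/38)$ on $[38,83000]$, with
$\kappa=0.4/\ln(83000/38)\approx0.052$. We extend $b$ by constants and
absorb the constant factor of $f$ in the gain. Both $f$ and $D$ are
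nondecreasing $($see the Appendix$)$. Hence any number of such connections
converge to a simple cycle on any link.
\end{example}

\section{Chaos for unfair increase profiles}
\label{sec:chaos}

From now on $G(w)=\beta w$ with $0<\beta<1$. We put $\ell=\ln(1/\beta)$ and
$r(w)=f(w)/w$, and we define the {\em unfairness} of the profile by
$$
\Lambda(f)=\sup_{v\le w}\frac{r(w)}{r(v)}\in[1,\infty].
$$
Thus $\Lambda(f)=1$ is the Chiu--Jain condition.

Consider one connection. After a jump, $z=\ln(w/A)$ lies in $[-\ell,0)$.
Let $Ae^{\Psi(z)}$ be the window just before the next jump. By
(\ref{jump}), the return map is
\begin{equation}\label{mod}
\varphi(z)=\Psi(z)\pmod{\ell},\qquad \varphi:[-\ell,0)\to[-\ell,0).
\end{equation}
We say that the system is {\em expanding} if $\Psi$ is finite and $C^1$ on
$[-\ell,0]$ and $\min|\Psi'|>1$.

\begin{proposition}\label{pr:exp}
In an expanding system all cycles are unstable, at most countably many
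initial windows give trajectories that converge to a cycle, and $\varphi$
has an absolutely continuous invariant probability measure.
\end{proposition}

\begin{theor}\label{th:dich}
Every increase profile $f$ falls into one of two cases.
\begin{itemize}
\item[(a)] If $\Lambda(f)=1$, then for all $n,\beta,m,q,B$ every
trajectory converges to a simple cycle.
\item[(b)] If $\Lambda(f)>1$, then for every $\lambda\in(1,\Lambda(f))$
there is a nonempty open set of parameters $(\beta,m,q,B)$ for which the
system with one connection is expanding, with $|\Psi'|>\lambda$.
\end{itemize}
\end{theor}

The proof of (b) takes $\beta$ close to one, so the chaotic oscillations
are small. For power laws there is no restriction on $\beta$ or $m$, and
MIMD turns out to lie exactly on the boundary.

\begin{theor}\label{th:power}
Let $f(w)=w^\alpha$, and fix any $\beta\in(0,1)$ and $m>0$. If
$\alpha\le1$, every trajectory on every link converges to a simple cycle.
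If $\alpha>1$, the system with one connection is expanding on a nonempty
open set of links.
\end{theor}

The links that we construct for $\alpha>1$ are close to those on which the
window can blow up during the feedback delay.

\section{Minimal unfairness for chaos}
\label{sec:thresh}

Let us now fix $\beta$ and ask how unfair a profile has to be in order to
produce chaos. We say that $\varphi$ has a {\em horseshoe} if there are
two disjoint closed intervals and an iterate of $\varphi$ which is
continuous on each of them and maps each of them over both. By the usual
coding with binary sequences, a horseshoe gives infinitely many cycles,
uncountably many trajectories that converge to no cycle, and positive
topological entropy.

Let $\sigma$ be the positive solution of $e^\sigma-\sigma=e^{-\ell}+\ell$.
Then $\sigma<\ell$, and we put
$$
\Lambda^*(\beta)=\ell/\sigma>1.
$$

\begin{theor}\label{th:thresh}
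Fix $\beta\in(0,1)$ and let $n=1$.
\begin{itemize}
\item[(a)] If $\Lambda(f)\le\Lambda^*(\beta)$, then for all gains and all
links every trajectory converges to a cycle with at most two jump moments.
\item[(b)] For every finite $\Lambda_0>\Lambda^*(\beta)$ there are a
profile with $\Lambda(f)=\Lambda_0$, a gain and a link for which $\varphi$
has a horseshoe.
\end{itemize}
\end{theor}

\begin{example}
For $\beta=1/2$ we have $\sigma\approx0.563$ and $\Lambda^*\approx1.23$.
Let $r$ equal $1$ for small windows and rise monotonically to a constant
$\Lambda>1$ for large ones. Then $D$ falls from $\ell$ to $\ell/\Lambda$.
By Theorem~\ref{th:exact}, cycles with two jump moments occur however
close $\Lambda$ is to one. Nothing more complicated can occur as long as
$\Lambda\le\Lambda^*$.
\end{example}

\begin{remar}
The proof of (b) uses a large gain, and hence jumps of high order. Some
multiple jumps are indispensable for chaos of a single connection. Indeed,
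$\Psi$ is monotone, so a trajectory whose order is eventually constant
converges to a cycle with at most two jump moments.
\end{remar}

\section{Buffer size for a guaranteed utilization}
\label{sec:buffer}

An operator usually does not know the increase profile of the sources. The
Chiu--Jain condition alone is enough to dimension the buffer. Let $\bar g$
be the average goodput, that is, the long run amount of data accepted by
the router per unit of real time. If $\beta A\ge q$, the window never falls
below $q$ after the first jump, and $\bar g=\mu$.

\begin{proposition}\label{pr:good}
Let $\Lambda(f)=1$ and $\beta A<q$. Then, for all $n$ and $m$ and for
every trajectory,
\begin{equation}\label{good}
\frac{\bar g}{\mu}\ \ge\ \frac{(1-\beta)A}{B+q\ln\big(q/(\beta A)\big)}.
\end{equation}
The bound is approached by MIMD as $m\to0$.
\end{proposition}

For $\beta=1/2$, the bound guarantees a utilization of $72\%$ with an
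arbitrarily small buffer, and of $95\%$ with a buffer of half the
bandwidth-delay product.

\section{Conclusions}

We have shown that the convergence of AIMD in the hybrid model is a
consequence of its fairness, and that it extends to every fair protocol
and any number of synchronized connections. Under multiplicative decrease
the increase profiles split into those which converge for all parameters
and those which are chaotic for an open set of parameters. For a fixed
decrease factor, chaos requires an explicit amount of unfairness. These
are statements about the fluid model with the reduction rule (\ref{jump});
we have not tested them in a packet level simulator. Protocols such as
CUBIC and H-TCP, whose increase depends on the time since the last loss,
are outside our framework, and it would be interesting to find the
corresponding criterion for them.

\section*{Appendix}

{\bf The queue between two jumps.}

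Let $V(s)>0$ be the total window in the absence of jumps. We only assume
that $V$ is $C^1$ with $V'>0$, and we shift time so that $V(0)=A$. The
trajectory starts with $u=A$ at a moment $s=-a<0$. Put
$$
H(s)=\int_0^s e^{v}\,(V(v)-A)\,dv .
$$
This function decreases for $s<0$, vanishes at $0$ and increases for
$s>0$. If the constraint $u\ge q$ is ignored, (\ref{dyn}) has the
{\em free} solution
\begin{equation}\label{free}
u(s)=A-e^{-s}\big(H(-a)-H(s)\big).
\end{equation}
It returns to $A$ at the moment $c=c(a)>0$ given by $H(c)=H(-a)$. We put
$c(0)=0$. For $a>0$, implicit differentiation gives
\begin{equation}\label{cprime}
c'(a)=e^{-a-c}\,\frac{A-V(-a)}{V(c)-A}>0 .
\end{equation}
Let $d(a)=A-\min u$ be the depth of the free solution. It is continuous
and strictly increasing in $a$. Since $u=V$ at the minimum, we have
$d(a)<A-V(-a)$. Define $a_B>0$ by $d(a_B)=B$, with $a_B=\infty$ if there is
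no solution.

\begin{lemma}\label{lem}
(a) The buffer becomes full at the moment $c(\min\{a,a_B\})$.

(b) For $a>0$,
$$
c'(a)\le e^{-(a+c)/2}
\Big(\max_{[-a,0]}V'\Big/\min_{[0,c]}V'\Big)^{1/2}.
$$

(c) If $V'=mf(V)$, then $c'$ is locally Lipschitz in $a\ge0$ and jointly
continuous in $(a,m,A)$, and $c'(0)=1$.

(d) If $V$ is finite and convex on $[-a,1]$, then $H(1)>H(-a)$, that is,
$c(a)<1$.
\end{lemma}

\underline{Proof.} (a) For $a\le a_B$ the free solution is the true one.
For $a=a_B$ it touches the level $q$ at the moment $s_q<0$ when $V=q$. For
$a>a_B$ the free solution is below $q$ at $s_q$. Hence the true solution
reaches $q$ earlier, stays there until $s_q$, and then coincides with the
solution for $a_B$.

(b) Taking $V$ as the variable of integration, we get
$$
e^{-a}\frac{(A-V(-a))^2}{2\max_{[-a,0]}V'}\le H(-a)=H(c)\le
e^{c}\frac{(V(c)-A)^2}{2\min_{[0,c]}V'} .
$$
It remains to substitute this in (\ref{cprime}).

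(c) We have $H'(s)=sK_1(s)$ and $H(s)=s^2K_2(s)$, where
$$
K_1(s)=e^s\int_0^1V'(sv)\,dv,\qquad K_2(s)=\int_0^1vK_1(sv)\,dv .
$$
These functions are positive, locally Lipschitz in $s$ and continuous in
$(s,m,A)$. Since $a^2K_2(-a)=c^2K_2(c)$,
$$
c'(a)=\frac{K_1(-a)}{K_1(c)}\Big(\frac{K_2(c)}{K_2(-a)}\Big)^{1/2}.
$$
As $c$ is continuous in $(a,m,A)$, so is $c'$, and $c'(0)=1$. Therefore
$c$ is locally Lipschitz, and by the same formula so is $c'$.

(d) By convexity, $H(1)-H(-a)\ge V'(0)\int_{-a}^1se^s\,ds
=V'(0)(1+a)e^{-a}>0$. \eop

\noindent{\bf Fair protocols.}

\underline{Proof of Theorem~\ref{th:conv}.} Put $\theta_i=\Theta(w_i)$.
Between the jumps $\theta_i'=\rho(\theta_i)$, where
$\rho=m(f\Theta')\circ\Theta^{-1}$ is positive, continuous and
nonincreasing. In particular, the windows do not blow up. One reduction
acts by the map $g=\Theta\circ G\circ\Theta^{-1}$, which is strictly
increasing and nonexpansive. The ordering of the windows is preserved, and
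we let $w_1$ be the smallest one. The gaps $\theta_i-\theta_1$ do not
increase, so they have limits $\Delta_i\ge0$. The function
$$
W(\theta)=\sum_i\Theta^{-1}(\theta+\Delta_i)
$$
is convex and $C^1$, with $W'>0$. Along the trajectory, including the
intermediate states of a multiple jump,
\begin{equation}\label{sandwich}
W(\theta_1)\le w\le W(\theta_1+o(1)).
\end{equation}
Since $w<A$ initially, there is a unique $z^+$ with $W(z^+)=A$. Put
$z^-=g(z^+)$ and $J=[z^-,z^+]$.

\smallskip
{\it Step 1: the limit system is contracting.} Let $\theta(s)$ solve
$\theta'=\rho(\theta)$ with $\theta(0)=z^+$. Apply Lemma~\ref{lem} to
$V(s)=W(\theta(s))$. For $z=\theta(-a)\le z^+$ define
$$
\Phi(z)=\theta\big(1+c(\min\{a,a_B\})\big)>z^+,\qquad F_k=g^k\circ\Phi .
$$
Let $0<a<a_B$. As $W'$ is nondecreasing and $\rho$ is nonincreasing, we
have $V'\le W'(z^+)\rho(z)$ on $[-a,0]$ and $V'\ge W'(z^+)\rho(\Phi(z))$ on
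$[0,c]$. By Lemma~\ref{lem}(b),
$$
0<-\Phi'(z)=c'(a)\frac{\rho(\Phi(z))}{\rho(z)}
\le e^{-(a+c)/2}\Big(\frac{\rho(\Phi(z))}{\rho(z)}\Big)^{1/2}<1 .
$$
For $a\ge a_B$ the function $\Phi$ is constant. Thus every $F_k$ is
nonincreasing, is not constant on $J$, and satisfies
\begin{equation}\label{contr}
|F_k(z)-F_k(z')|<|z-z'|\qquad(z\ne z').
\end{equation}

{\it Step 2: the trajectory follows the limit system.} Let $z_j$ be the
value of $\theta_1$ after the $j$-th jump moment, and let $k_j$ be the order
of the next jump. The total window is at least $A$ before the last
reduction of a jump and less than $A$ after it. So (\ref{sandwich}) gives
$z^--o(1)\le z_j<z^+$.

Write $z_j=\theta(-a)$ and shift time so that the $j$-th jump moment is
$-a$. Let $\hat u$ be the solution with the input $V$, and let
$\hat c=c(\min\{a,a_B\})$. Both $a$ and $\hat c$ are bounded in $j$. Up to
the moment $\min\{s^*,\hat c\}$ we have $V\le w\le V+\varepsilon_j$, where
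$\varepsilon_j\to0$. It follows that
$\hat u\le u\le\hat u+\varepsilon_j$, because by (\ref{dyn}) the difference
$u-\hat u$ increases when it is negative and decreases when it exceeds
$\varepsilon_j$. Hence $s^*\le\hat c$. Moreover, $w(s^*)\ge A=u(s^*)$, so
$$
V(s^*)\ge A-\varepsilon_j,\qquad \hat u(s^*)\ge A-\varepsilon_j .
$$
The first inequality gives $s^*\ge-o(1)$. The derivative of $\hat u$ is
bounded, and $\hat u(s)=A-e^{-s}(H(\hat c)-H(s))$ on $[0,\hat c]$. So the
second inequality gives $H(\hat c)-H(\max\{s^*,0\})\to0$. Since $H$ is
continuous and strictly increasing on $[0,\infty)$, we obtain
$\hat c-s^*\to0$. As $g$ is nonexpansive,
\begin{equation}\label{pseudo}
z_{j+1}=F_{k_j}(z_j)+o(1).
\end{equation}
The windows are bounded and $G^k\to0$ pointwise, so the orders $k_j$ are
bounded.

\smallskip
{\it Step 3: the order is eventually constant.} Here we adapt the two
branch argument of \cite[Lemma~4]{AAP}. The closed sets
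$J_k=\{z\in J: F_k(z)\in J\}$, $k\ge1$, cover $J$. By (\ref{pseudo}), an
order $k$ can occur infinitely often only if $J_k\ne\emptyset$. If
$J_{k-1}$ and some $J_{k'}$ with $k'>k$ were both nonempty, then $F_k$
would take on $J$ a value $\le z^-$ and a value $\ge z^+$, contrary to
(\ref{contr}). Hence at most two of these sets are nonempty, and their
indices are consecutive.

Suppose that both $k$ and $k+1$ occur infinitely often. Then
$$
J_{k+1}=\{z\in J:F_k(z)\ge z^+\}=[z^-,d^+],\qquad
J_k=\{z\in J:F_k(z)\le z^+\}=[d^-,z^+],
$$
with $d^-\le d^+$. On $[d^-,d^+]$ we have $F_k=z^+$ and $F_{k+1}=z^-$. The
order switches infinitely often in both directions. Passing to the limit
in (\ref{pseudo}), we see that $F_k(J)$ meets $J_{k+1}$ and that
$F_{k+1}(J)$ meets $J_k$. If $d^+<z^+$, then (\ref{contr}) gives
$$
\min_JF_k=F_k(z^+)>F_k(d^+)-(z^+-d^+)=d^+,
$$
which is impossible. If $d^->z^-$, then
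$\max_JF_{k+1}<F_{k+1}(d^-)+(d^--z^-)=d^-$, which is also impossible. So
$[d^-,d^+]=J$ and $F_k$ is constant on $J$, contrary to Step~1.

\smallskip
{\it Step 4: convergence.} Let $k_j=k$ for all large $j$. By
(\ref{pseudo}), the compact set $\Omega\subset J$ of limit points of
$(z_j)$ satisfies $F_k(\Omega)=\Omega$. By (\ref{contr}) its diameter is
zero. Thus $z_j$ tends to the unique fixed point $z_\infty$ of $F_k$ in
$J$, and the vectors ${\bf w}^j$ converge. The intervals between jump
moments converge in length by Step~2. By continuity, the gaps equal
$\Delta_i$ along the whole limiting motion. If $z_\infty<z^+$, this motion
is a simple cycle of order $k$, and otherwise it is degenerate.

For $n=1$ there is no error term in (\ref{pseudo}). In this case
$F_k(z^+)=z^+$ would give $z_{j+1}=F_k(z_j)\ge z^+$, which is impossible.
This proves (a).

For a strictly fair protocol, constant gaps must be zero. Under the
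assumptions of (b), the maps $F_k$ therefore do not depend on the
trajectory. Each has at most one fixed point in $J$, and Step~3 completes
the proof. \eop

\underline{Proof of Theorem~\ref{th:exact}.} The function
$\Theta(w)=\int_1^wdv/f(v)$ is a scale, with $f\Theta'=1$ and
$\Theta-\Theta\circ G=D$. So (a) implies (b), and (b) implies (c) by
Theorem~\ref{th:conv}.

Suppose that (a) fails, and let $n=1$. In the coordinate
$\theta=\Theta(w)$ we have $\theta'=m$. The map
$g=\Theta\circ G\circ\Theta^{-1}$ is locally Lipschitz, and
$\theta-g(\theta)$ is not nondecreasing. Hence $g'(\theta_1)$ exists and
exceeds $1$ at some point $\theta_1$. Put $\theta_0=g(\theta_1)$, and for
$S>0$ choose
$$
m=\frac{\theta_1-\theta_0}{1+S},\qquad
A=\frac{1}{e^S-1}\int_0^Se^s\,\Theta^{-1}(\theta_0+ms)\,ds .
$$
Then $\theta_0<\Theta(A)$, and the free solution that starts from
$\theta_0$ returns to $A$ after the time $a+c(a)=S$. One round trip later,
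$\theta=\theta_1$. Thus $\theta_0$ is a fixed point of the map
$$
F:\ \Theta(A)-ma\ \mapsto\ g\big(\Theta(A)+m+mc(a)\big),
$$
and $F'(\theta_0)=-g'(\theta_1)c'(a)$. By Lemma~\ref{lem}(c) we can fix $S$
so small that $F'(\theta_0)<-1$. For small $\varepsilon>0$ we then have
$$
\theta^+:=F(\theta_0-\varepsilon)\in(\theta_0+\varepsilon,\Theta(A)),
\qquad \theta^-:=F(\theta^+)<\theta_0-\varepsilon .
$$
Let $B$ be the depth of the free solution that starts from
$\theta_0-\varepsilon$, and let $q=A-B>0$. By Lemma~\ref{lem}(a), near
$\theta^\pm$ the true return map is
$\theta\mapsto F(\max\{\theta,\theta_0-\varepsilon\})$, with jumps of order
one. It exchanges $\theta^+$ and $\theta^-$, and it is constant near
$\theta^-$. This is the required attracting cycle, and (c) fails. \eop

\underline{Verification of Example~\ref{ex:hs}.} On $(38,83000)$,
$$
\frac{d\ln f}{d\ln w}=0.8-\kappa\Big(\frac1b+\frac1{2-b}\Big)
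>0.8-11\kappa>0,
$$
so $f$ is nondecreasing. The inequality $D'\ge0$ is equivalent to
$G'(w)\le f(G(w))/f(w)$. Put $y=1-b(w)\in[0.5,0.9]$. Outside $[38,83000]$
we have $G'=y\le y^{0.8}\le f(G(w))/f(w)$, since $b$ is nonincreasing.

Inside this interval $G'=y+\kappa$. Continue the expressions for $b$ and
$f$ on $[38,83000]$ analytically down to $w=19$. This can only lower $f$,
because the above derivative remains positive. For the continued function,
$b(yw)=b(w)+\kappa\ln(1/y)\ge(1+\kappa)b(w)$. Hence
$f(G(w))/f(w)\ge(1+\kappa)y^{0.8}$. Finally, the concave function
$(1+\kappa)y^{0.8}-y-\kappa$ is positive at $y=0.5$ and vanishes at $y=1$,
so it is positive in between. \eop

\noindent{\bf Expanding systems.}

In this and the next subsection $n=1$ and $V'=mf(V)$. Define $\bar a$ by
$V(-\bar a)=\beta A$, and put $\bar c=c(\bar a)$. If $q<\beta A$, the buffer
never empties. In this case, for $z=\ln(V(-a)/A)$ with $0\le a\le\bar a$,
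\begin{equation}\label{psi}
\Psi(z)=\ln\frac{V(1+c(a))}{A},\qquad
-\Psi'(z)=c'(a)\,\frac{r(V(1+c(a)))}{r(V(-a))},
\end{equation}
provided that $V(1+\bar c)$ is finite.

\medskip
\underline{Proof of Proposition~\ref{pr:exp}.} Let
$\lambda=\min|\Psi'|>1$. If $|z-z'|\le\ell/(2\max|\Psi'|)$, then by
(\ref{mod})
$$
|\varphi(z)-\varphi(z')|\ge|\Psi(z)-\Psi(z')|\ge\lambda|z-z'|.
$$
Hence all cycles are unstable. The same inequality holds for any two
points at which the order is the same. Therefore the sequence of orders
determines the initial point, and there are only countably many eventually
periodic sequences.

Since $\Psi$ has no constant part, (\ref{psi}) holds, and $\Psi'$ is
Lipschitz by Lemma~\ref{lem}(c). We apply the theorem of Lasota and Yorke
\cite{LY} in the form due to Wong \cite{W}: an interval map with finitely
many $C^1$ branches, with $\inf|\varphi'|>1$ and with $1/|\varphi'|$ of
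bounded variation, has an absolutely continuous invariant probability
measure. \eop

\underline{Proof of Theorem~\ref{th:dich}.} Part (a) follows from
Theorem~\ref{th:conv} and Example~\ref{ex:power}. For (b), take $A_0<A_1$
with $r(A_1)/r(A_0)>\lambda$, and put $m_0=\int_{A_0}^{A_1}dw/f(w)$. For
$(m,A)=(m_0,A_0)$ we have $V(1)=A_1$. As $(\beta,m,A)\to(1,m_0,A_0)$, both
$\bar a$ and $\bar c$ tend to zero, and $V(1+\bar c)\to A_1$. By
(\ref{psi}) and Lemma~\ref{lem}(c), $|\Psi'|\to r(A_1)/r(A_0)$ uniformly in
$z$. So all parameters with $(\beta,m,A)$ close enough to $(1,m_0,A_0)$,
$\beta<1$ and $0<q<\beta A$ have the required property. \eop

\underline{Proof of Theorem~\ref{th:power}.} The case $\alpha\le1$ is
Example~\ref{ex:power}. Let $\alpha>1$, $p=1/(\alpha-1)$ and $q<\beta A$.
Then
$$
V(s)=A(1-s/\tau)^{-p},\qquad \tau=pA^{1-\alpha}/m,\qquad
\bar a=\tau(\beta^{-1/p}-1).
$$
We use $\tau$ as a parameter instead of $A$. The continuous function
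$\tau\mapsto H(\tau-1)-H(-\bar a)$ is negative at $\tau=1$, and it is
positive for $\tau\ge2$ by Lemma~\ref{lem}(d). Let $\tau_0\in(1,2)$ be its
largest zero. For $\tau>\tau_0$ we have $1+\bar c<\tau$, so the windows
stay finite, and (\ref{psi}) becomes
$$
|\Psi'|=\frac{(\tau+a)\,c'(a)}{\tau-1-c(a)} .
$$
From now on let $\tau=\tau_0$, so that $\bar c=\tau-1$. We shall prove that
\begin{equation}\label{goal}
\tau-1-c(a)<(\tau+a)\,c'(a)\qquad\text{for all } a\in[0,\bar a].
\end{equation}
By Lemma~\ref{lem}(c) and compactness, (\ref{goal}) then persists for all
$\tau$ slightly above $\tau_0$, which proves the theorem.

Inequality (\ref{goal}) is clear for $a=0$. Suppose that it fails for some
$a>0$. Put $y=\tau+a$ and $\xi=\bar c-c$, so that $\xi\ge yc'(a)$. The
function $P(s)=A-V(-s)$ is concave and increasing, with $P(0)=0$. Hence
\begin{equation}\label{P}
P(a)\ge aP'(a),\qquad H(-a)\le\int_0^aP(s)\,ds\le\frac{P(a)^2}{2P'(a)} .
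\end{equation}
The function $h=H'$ is convex on $[0,\tau)$ and vanishes at zero.
Comparing it with its tangent at $c$, we get $H(c)\ge h(c)^2/(2h'(c))$ and
$$
H(\bar c)-H(c)\ge h(c)\xi+\frac{h'(c)\xi^2}{2}
\ge h(c)\xi+\frac{(h(c)\xi)^2}{4H(c)} .
$$
By (\ref{cprime}), $h(c)\xi\ge ye^{-a}P(a)$. Using $H(c)=H(-a)$ and
(\ref{P}), we obtain
\begin{equation}\label{lower}
H(\bar c)-H(c)\ge e^{-a}\Big[yP(a)+\tfrac12e^{-a}y^2P'(a)\Big].
\end{equation}
On the other hand, put $\delta=\bar a-a$. Since
$P'(a+s)=P'(a)(1+s/y)^{-p-1}$, integration by parts gives
\begin{equation}\label{upper}
H(-\bar a)-H(-a)=e^{-a}\int_0^\delta e^{-s}P(a+s)\,ds
\le e^{-a}\big[P(a)+I\,P'(a)\big],
\end{equation}
where
$$
I=\int_0^\delta(e^{-s}-e^{-\delta})(1+s/y)^{-p-1}ds<1 .
$$
The left hand sides of (\ref{lower}) and (\ref{upper}) are equal. With
(\ref{P}) this yields
$$
I\ge(y-1)a+\tfrac12e^{-a}y^2 .
$$
If $y\ge2$, the right hand side is at least $a+2e^{-a}>1$. Therefore $y<2$,
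and $e^{-a}\ge1-a$ gives
\begin{equation}\label{I}
I\ge(y-1)a+\tfrac12(1-a)y^2
=\tfrac12\tau y+a(y-1)\big(1-\tfrac y2\big)\ge\tfrac12\tau y .
\end{equation}

We draw three consequences from (\ref{I}). First,
$$
\tfrac12<I\le1-(1+\delta)e^{-\delta}=\int_0^\delta se^{-s}ds,
\qquad\text{whereas}\qquad \int_0^{3/2}se^{-s}ds=0.442\ldots
$$
Hence $\bar a>3/2$. Next, the substitution $s=yv$ and the inequality $y>1$
give
$$
\frac12<\frac\tau2\le\frac Iy\le\int_0^\infty e^{-v}(1+v)^{-p-1}dv .
$$
For $p\ge1$ the last integral is at most $\int_0^\infty(1+v)^{-3}dv=1/2$.
Hence $p<1$. Finally, by the Cauchy--Schwarz inequality the same integral
is at most $1/\sqrt2$. Hence $\tau\le\sqrt2$ and $\bar c\le\sqrt2-1$.

Since $p<1$, Bernoulli's inequality gives $P(s)\ge Aps/(\tau+s)$ for
$s\ge0$, and $V(s)-A\le Aps/(\tau-s)\le Aps$ for $0\le s\le\bar c$.
Consequently,
$$
H(-\bar a)\ge\frac{Ap}{3}\int_0^{3/2}se^{-s}ds>0.14\,Ap,\qquad
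H(\bar c)\le Ap\,\frac{\bar c^{\,2}e^{\bar c}}{2}<0.14\,Ap .
$$
This contradicts $H(\bar c)=H(-\bar a)$ and proves (\ref{goal}). \eop

\noindent{\bf The threshold for chaos.}

Put $E(z)=e^z-1-z$, so that $E(\sigma)=E(-\ell)$.

\medskip
\underline{Proof of Theorem~\ref{th:thresh}.} (a) The function $r$ is
bounded on $[A,\infty)$, so the window does not blow up. Put
$$
\gamma(s)=\frac{V'(s)}{V(s)},\qquad
\underline\gamma(s)=\min_{[-\bar a,s]}\gamma,\qquad
\eta(s)=\int_0^s\underline\gamma(v)\,dv .
$$
We have $\gamma\ge\underline\gamma(0)$ on $[-\bar a,0]$. On $[0,\bar c]$ we
have $V\ge Ae^\eta$ and $\eta'\le\underline\gamma(0)$. Therefore
$$
\frac{E(\eta(\bar c))}{\underline\gamma(0)}
\le\int_0^{\bar c}(e^{\eta}-1)\,ds<\frac{H(\bar c)}{A}
=\frac{H(-\bar a)}{A}<\int_{-\bar a}^0\Big(1-\frac VA\Big)ds
\le\frac{E(-\ell)}{\underline\gamma(0)} .
$$
Hence $\eta(\bar c)<\sigma$. By the definition of the unfairness,
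$\gamma(1+s)\le\Lambda(f)\underline\gamma(s)$. By Lemma~\ref{lem}(a), on
any link $\Psi$ is continuous and nonincreasing, and
\begin{equation}\label{var}
\Psi(-\ell)-\Psi(0)\le\int_0^{\bar c}\gamma(1+s)\,ds
<\Lambda(f)\,\sigma\le\ell .
\end{equation}
So the order takes at most two values on $[-\ell,0)$. If there are two,
then for some $z_0$ they are $k+1$ for $z\le z_0$ and $k$ for $z>z_0$. For
$z\le z_0<z'$, (\ref{var}) gives
$$
\varphi(z)-\varphi(z')=\Psi(z)-\Psi(z')-\ell<0 .
$$
Thus $\varphi(z)>z_0\ge\varphi(z')$ is impossible, and an orbit cannot
cross $z_0$ in both directions. Every orbit is therefore eventually
generated by one continuous nonincreasing map. Its even and odd
subsequences are then monotone, and they converge.

\smallskip
(b) For $L\in(\Lambda^*,\Lambda_0)$ let $r=1$ on $(0,1]$, let $r=L$ on
$[2,\infty)$, and let $r$ be linear in between. Put
$A_0=\beta e^{-\ell/(\Lambda^*-1)}$, and take
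$$
A\in[A_0,\beta],\qquad 0<q<\beta A,\qquad m\ge\ln(2/A_0).
$$
For $z\in[-\ell,0]$ define $\sigma_m(z)\ge0$ by
$$
\int_z^{\sigma_m(z)}e^{v/m}(e^v-1)\,dv=0 .
$$
The weight $e^{v/m}$ is increasing, so $\sigma_m(z)<\sigma<\ell$. Also,
$\sigma_m(-\ell)\to\sigma$ as $m\to\infty$. Fix $m$ so large that
$L_m:=\ell/\sigma_m(-\ell)$ lies in $(\Lambda^*,\Lambda_0)$.

We have $V(s)=Ae^{ms}$ for $ms\le\ell$. Hence $z=-ma$ and
$mc(a)=\sigma_m(z)$. In particular, $\sigma_m$ is $C^1$ and strictly
decreasing, and $\sigma_m'(0)=-1$. Since $V(1)\ge Ae^m\ge2$, integration of
$V'=mVr(V)$ gives
$$
\Psi(z)=L\sigma_m(z)+(L-1)\ln A+C,
$$
where $C$ depends only on $L$ and $m$. As $A$ runs over $[A_0,\beta]$, the
term $(L-1)\ln A$ covers an interval of length at least $\ell$. So for any
$L$ and any $\varepsilon$ we can choose $A$ in such a way that
$$
\varphi=\psi\pmod\ell,\qquad\text{where}\quad
\psi(z)=L\sigma_m(z)-\varepsilon .
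$$

For a small $\zeta<0$, choose
$$
L=\frac{\ell}{\sigma_m(\zeta^2-\ell)-\sigma_m(\zeta)},\qquad
\varepsilon=L\sigma_m(\zeta)-\zeta .
$$
Then $\psi(\zeta)=\zeta$ and $\psi(\zeta^2-\ell)=\zeta+\ell$. As
$\zeta\to0$, we have $L\to L_m$, $\varepsilon\sim(L_m+1)|\zeta|$ and
$\psi(-\varepsilon)\sim(L_m-1)\varepsilon$. Hence, for small $|\zeta|$,
$$
L\in(\Lambda^*,\Lambda_0),\qquad \max_{[-\varepsilon,0]}\psi'<-1,\qquad
\psi(0)=-\varepsilon,\qquad\psi(-\varepsilon)>\zeta^2 .
$$
It follows that $\chi=\psi^{-1}$ is a uniform contraction of
$(-\varepsilon,0)$ into itself, with the fixed point $\zeta$, and that
$\varphi\circ\chi$ is the identity there. It also follows that
$\psi(y)=\zeta^2$ for some $y\in(-\varepsilon,0)$, $y\ne\zeta$. Then
$\varphi(y)=\zeta^2-\ell$ and $\varphi^2(y)=\zeta$. Both values lie in
$(-\ell,0)$, so $\varphi^2$ is continuous and strictly monotone near $y$.

Thus $\zeta$ is a snap-back repeller in the sense of Marotto \cite{M}, and
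the horseshoe is obtained in the standard way. Take a small closed
interval $U\subset(-\varepsilon,0)$ centered at $\zeta$. There is a closed
interval $Y\subset(-\varepsilon,0)\setminus U$ around $y$ which $\varphi^2$
maps continuously onto $U$. Since $\chi(U)\subset U$ and $\chi$ is
injective, for large $j$ the sets $\chi^j(Y)$ and $\chi^{j+2}(U)$ are
disjoint closed subintervals of $U$. The map $\varphi^{j+2}$ takes each of
them continuously onto $U$.

Finally, we raise $r$ monotonically from $L$ to $\Lambda_0$ on windows
larger than $V(1+\bar c)$. This does not change $\varphi$, and it makes
$\Lambda(f)=\Lambda_0$. \eop

\noindent{\bf The goodput.}

\underline{Proof of Proposition~\ref{pr:good}.} By
Theorem~\ref{th:conv} with $\Theta=\ln$, it suffices to average over the
limit cycle. A degenerate limit has $\bar g=\mu$, and the computation below
shows that the right hand side of (\ref{good}) is less than one. Otherwise
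let the cycle start at $s=0$ with the total window $w_0\in[\beta A,A)$. The
ratios of the windows are constant, so $w'=w\tilde r(w)$ with a
nonincreasing function $\tilde r$.

During one cycle the router accepts the amount $X=\int_0^{s^*}w\,ds+A$.
Since $\mu\,dt=u\,ds$, the real duration of the cycle is $(X+Z)/\mu$, where
$Z=\int_0^{s^*}(u-w)\,ds$. As $u(0)=u(s^*)$, equation (\ref{dyn}) shows that
$Z$ is the integral of $q-w$ over the time when the buffer is empty. Hence
$$
X\ge\int_{w_0}^A\frac{dw}{\tilde r(w)},\qquad
Z\le\int_{w_0}^A\Big(\frac qw-1\Big)_+\frac{dw}{\tilde r(w)} .
$$
On $[\beta A,A]$ the weight ${\bf 1}_{\{w\ge w_0\}}/\tilde r(w)$ is
nondecreasing, while $(q/w-1)_+$ is nonincreasing. By Chebyshev's integral
inequality,
\begin{equation}\label{cheb}
\frac ZX\le\frac{1}{(1-\beta)A}\int_{\beta A}^q\Big(\frac qw-1\Big)dw
=\frac{B+q\ln(q/(\beta A))}{(1-\beta)A}-1 .
\end{equation}
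Since $\bar g/\mu=X/(X+Z)$, this is (\ref{good}).

Now let $f(w)=w$ and $m\to0$. By Lemma~\ref{lem}(d), the total window never
exceeds $Ae^{2m}$. So $w_0\to\beta A$ and $mX\to(1-\beta)A$. The buffer
empties within a bounded number of round trips and stays empty until
$w=q$. Therefore $mZ\to\int_{\beta A}^q(q/w-1)\,dw$, and (\ref{cheb})
becomes an equality in the limit. \eop

\end{document}
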